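\documentclass[10pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{Remark}{Remark}[section]
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{An Elementary Proof of the Local Error Bound and the Enhanced Fritz John Conditions for Mathematical Programs with Vanishing Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Khare and Nath that a mathematical program with vanishing constraints (MPVC) has a local error bound at every MPVC-generalized quasinormal point. The proof uses only compactness and ordinary derivatives, with no normal cones or subdifferentials. The same two lemmas yield the enhanced Fritz John type M-stationary conditions, so both theorems come from a single minimization. We also prove directly that MPVC-CPLD implies MPVC-generalized quasinormality.
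\end{abstract}

\section{Introduction}
This paper concerns the \emph{mathematical program with vanishing constraints} (MPVC)
\begin{equation}\label{mpvc}
\begin{aligned}
\min~~& f(x)\\
\text{s.t.}~~& g_i(x)\leqslant 0 && \forall~ i=1,\dots,m,\\
& h_i(x)=0 && \forall~ i=1,\dots,p,\\
& H_i(x)\geqslant 0,\quad G_i(x)H_i(x)\leqslant 0 && \forall~ i=1,\dots,q,
\end{aligned}
\end{equation}
whose data are continuously differentiable real functions on $\mathbb R^n$. Its feasible set is written $\mathcal C$. Achtziger and Kanzow \cite{AK} introduced this class with applications to truss design in view. Standard constraint qualifications often fail for it, and the KKT conditions are therefore commonly replaced by M-\emph{stationarity} \cite{HK}. An elementary derivation of ordinary M-stationarity for MPVC is due to Harder \cite{Harder}.

The \emph{enhanced} Fritz John conditions also tie the signs of the multipliers to the constraint violations at nearby points. These conditions and the associated constraint qualification, \emph{quasinormality}, were developed for nonlinear programs in \cite{Hestenes,Bertsekas,BO}. Minchenko and Tarakanov \cite{MT} showed that quasinormality gives a local error bound. The theory was carried over to equilibrium constraints in \cite{KS,YZ} and to general set constraints in \cite{GYZ}. Khare and Nath \cite{KN} treated MPVC. They defined MPVC-\emph{generalized quasinormality} and proved that it implies a local error bound \cite[Theorem 5.2]{KN}. Their route passes through enhanced Fritz John conditions \cite[Theorem 4.1]{KN}, the persistence of quasinormality at nearby feasible points, and an estimate of the limiting normal cone to $\mathcal C$.

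Later proofs, which also cover directional versions of quasinormality, were given by Bai, Ye and Zhang \cite{BYZ} and by Benko, \v Cervinka and Hoheisel \cite{BCH}. The latter is the simplest earlier proof known to us and the closest to ours. It combines Ekeland's principle with the calculus of limiting subdifferentials. For nonlinear programs, see also \cite{AHPS}, where the error bound is characterized by a relaxed form of quasinormality.

We prove the error bound and the enhanced Fritz John theorem of \cite{KN}, under their original hypotheses, from first principles. The constraint values can be moved to a nearest admissible vector simply by setting some of them to zero. Holding this vector fixed turns the nonsmooth step into the differentiation of a Euclidean norm, and the entries that were set to zero supply the multipliers with the required signs.

Several ingredients are known. The argument by contradiction with normalized residuals follows \cite[Lemma 3.1 and Theorem 3.2]{BCH}, in a tradition going back to Ioffe \cite{Ioffe}. Replacing Ekeland's principle in $\mathbb R^n$ by a coercive minimization is an idea of Hiriart-Urruty \cite{HU}. Fixing a nearest point is a standard way to handle distance functions, cf.\ \cite[Example 8.53]{RW}. Treating a shifted objective as one more constraint comes from Clarke \cite{Clarke}. Our contribution is to combine these devices so that neither generalized differentiation nor a separate penalty argument is needed.

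The paper is arranged as follows. Section 2 contains the definitions and section 3 the two lemmas. Section 4 treats enhanced stationarity and MPVC-CPLD. The error bound is proved in section 5, independently of section 4. Section 6 has some closing comments.

\section{Preliminaries}
We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ for the $l_1$-norm and $a^+=\max\{a,0\}$, componentwise for vectors. Distances are Euclidean unless stated otherwise. Put
\[
\Delta:=\{(a,b)\in\mathbb R^2~|~b\geqslant 0,~ab\leqslant 0\},\qquad F:=(g,h,G,H),
\]
\[
D:=(-\infty,0]^m\times\{0\}^p\times\{(a,b)\in\mathbb R^q\times\mathbb R^q~|~(a_i,b_i)\in\Delta~~\forall~ i\}.
\]
Then $D$ is closed and $\mathcal C=F^{-1}(D)$. Multipliers are collected in the vector $u=(\lambda,\mu,\eta^G,-\eta^H)$, so that
\[
F'(x)^Tu=\sum_{i=1}^m\lambda_i\nabla g_i(x)+\sum_{i=1}^p\mu_i\nabla h_i(x)+\sum_{i=1}^q\eta^G_i\nabla G_i(x)-\sum_{i=1}^q\eta^H_i\nabla H_i(x).
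\]

For $x^\ast\in\mathcal C$, let $I_g:=\{i~|~g_i(x^\ast)=0\}$. Split $\{1,\dots,q\}$ into $I_{+0}$, $I_{+-}$, $I_{0+}$, $I_{00}$ and $I_{0-}$, where the first subscript is the sign of $H_i(x^\ast)$ and the second that of $G_i(x^\ast)$. The sign conditions of M-stationarity at $x^\ast$ are
\begin{equation}\label{M}\tag{M}
\begin{aligned}
\lambda_i&\geqslant 0~~\forall~ i\in I_g, & \lambda_i&=0~~\forall~ i\notin I_g,\\
\eta^G_i&\geqslant 0~~\forall~ i\in I_{+0}\cup I_{00},\quad & \eta^G_i&=0~~\forall~ i\in I_{+-}\cup I_{0-}\cup I_{0+},\\
\eta^H_i&\geqslant 0~~\forall~ i\in I_{0-}, & \eta^H_i&=0~~\forall~ i\in I_{+0}\cup I_{+-},\\
\eta^G_i\eta^H_i&=0~~\forall~ i\in I_{00}.
\end{aligned}
\end{equation}
The right-hand column says exactly that $u_j=0$ whenever $F_j(x^\ast)\neq 0$. The enhanced condition at a point $x^k$ is
\begin{equation}\label{E}\tag{E}
u_jF_j(x^k)>0\quad\text{for every $j$ with } u_j\neq 0.
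\end{equation}
Written out, it requires $\lambda_ig_i(x^k)>0$, $\mu_ih_i(x^k)>0$, $\eta^G_iG_i(x^k)>0$ and $\eta^H_iH_i(x^k)<0$ whenever the multiplier concerned is nonzero. In this notation, the two constraint qualifications used in \cite{KN} read as follows.

\begin{Definition}\label{qn}
A point $x^\ast\in\mathcal C$ is \textbf{MPVC-generalized quasinormal} if no $u\neq 0$ has all three of the following properties:
\begin{enumerate}
\item[\rm(i)] $F'(x^\ast)^Tu=0$;
\item[\rm(ii)] $u$ satisfies \eqref{M};
\item[\rm(iii)] some sequence $x^k\to x^\ast$ satisfies \eqref{E} for all $k$.
\end{enumerate}
\end{Definition}

\begin{Definition}\label{cpld}
A point $x^\ast\in\mathcal C$ satisfies \textbf{MPVC-CPLD} if the following holds for every $J\subset\{j~|~F_j(x^\ast)=0\}$. If some $u\neq 0$ supported in $J$ has $F'(x^\ast)^Tu=0$, $\lambda\geqslant 0$ and $\eta^G_i\eta^H_i=0$ for all $i\in I_{00}$, then the family $\{\nabla F_j(x)\}_{j\in J}$ is linearly dependent for all $x$ near $x^\ast$.
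\end{Definition}

\section{Approximate Stationary Conditions}
All our multipliers come from the \emph{violation vector} $V:=(g^+,h,V^G,V^H)$, where
\begin{equation}\label{V}
\big(V^G_i(x),V^H_i(x)\big):=
\begin{cases}
(G_i^+(x),\,0) & \text{if } G_i^+(x)<H_i(x),\\
(0,\,H_i(x)) & \text{otherwise.}
\end{cases}
\end{equation}
The point $F(x)-V(x)$ is a nearest point of $D$ to $F(x)$, in both the Euclidean norm and the $l_1$-norm. This can be checked factor by factor, and only $\Delta$ needs comment (cf.\ \cite{HKO}). It is the union of the line $\{b=0\}$ and the quadrant $\{a\leqslant 0\leqslant b\}$. The distance from $(a,b)$ to the line is $|b|$. The distance to the quadrant is $a^+$ if $b>0$, and at least $|b|$ if $b\leqslant 0$. Thus \eqref{V} selects the nearer piece. In particular, the \emph{residual}
\[
r(x):=\|V(x)\|=\dist_D(F(x))
\]
is continuous and vanishes exactly on $\mathcal C$.

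The first lemma holds for any constraint system of the form in \eqref{mpvc}, even one without feasible points.

\begin{Lemma}\label{min}
For every $y\in\mathbb R^n$ and $k>0$ there is $x\in\mathbb R^n$ such that
\[
r(x)+\frac{\|x-y\|}{k}\leqslant r(y)\qquad\text{and}\qquad \|F'(x)^TV(x)\|\leqslant\frac{r(x)}{k}.
\]
\end{Lemma}
\begin{proof}
The function $z\mapsto r(z)+\|z-y\|/k$ is continuous and coercive, so it has a minimizer $x$. Comparison with $z=y$ gives the first inequality. The second is trivial if $r(x)=0$, so let $r(x)>0$. Fix $w:=F(x)-V(x)\in D$ and put $\varphi(z):=\|F(z)-w\|$. Since $\varphi(x)=r(x)>0$, this function is differentiable at $x$, with gradient $v=F'(x)^TV(x)/r(x)$. From $w\in D$, the minimality of $x$ and the triangle inequality we get
\[
\varphi(z)\geqslant r(z)\geqslant\varphi(x)-\frac{\|z-x\|}{k}\qquad\forall~ z\in\mathbb R^n.
\]
Taking $z=x-tv$ and letting $t\downarrow 0$ gives $\|v\|^2\leqslant\|v\|/k$, that is, $\|v\|\leqslant 1/k$.
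\end{proof}

The second lemma reads off the signs of the multipliers from the definition of $V$.

\begin{Lemma}\label{sign}
Let $x^k\to x^\ast\in\mathcal C$ and $V(x^k)/\rho_k\to u$, where $\rho_k>0$. Then $u$ satisfies \eqref{M}, and \eqref{E} holds for all large $k$.
\end{Lemma}
\begin{proof}
Each entry $V_j(x)$ is either $0$ or $F_j(x)$. If $u_j\neq 0$, then for large $k$ the entry $V_j(x^k)$ has the sign of $u_j$, and so equals $F_j(x^k)$. This proves \eqref{E}. As $|V_j(x^k)|\leqslant r(x^k)\to 0$, it also gives $F_j(x^\ast)=0$, which is the right-hand column of \eqref{M}.

The relations $g^+\geqslant 0$, $V^G\geqslant 0$ and $V^G_iV^H_i=0$ give $\lambda\geqslant 0$, $\eta^G\geqslant 0$ and $\eta^G_i\eta^H_i=0$ in the limit. Finally, for $i\in I_{0-}$ and large $k$, \eqref{V} gives $V^H_i(x^k)\leqslant G_i^+(x^k)=0$. Hence $-\eta^H_i\leqslant 0$.
\end{proof}

\section{Enhanced Stationarity and Constraint Qualifications}
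The first result of this section is \cite[Theorem 4.1]{KN}. It is proved there, following \cite{BO,KS}, with slack variables, a quadratic penalty and a case analysis of a limiting normal cone. Here it follows by applying Lemma \ref{min} to a system with one more inequality.

\begin{Theorem}\label{fj}
\textbf{Enhanced Fritz John type M-stationary conditions:} Let $x^\ast$ be a local minimizer of \eqref{mpvc}. Then there are $\alpha$ and $u=(\lambda,\mu,\eta^G,-\eta^H)$ such that
\begin{enumerate}
\item[\rm(i)] $\alpha\nabla f(x^\ast)+F'(x^\ast)^Tu=0$;
\item[\rm(ii)] $\alpha\geqslant 0$ and $u$ satisfies \eqref{M};
\item[\rm(iii)] $(\alpha,u)\neq 0$;
\item[\rm(iv)] if $u\neq 0$, then some sequence $x^k\to x^\ast$ satisfies $f(x^k)<f(x^\ast)$ and \eqref{E} for all $k$.
\end{enumerate}
\end{Theorem}
\begin{proof}
For $k\in\mathbb N$, append the constraint $f(x)-f(x^\ast)+k^{-2}\leqslant 0$. The enlarged system has residual $k^{-2}$ at $x^\ast$. Let $x^k$ be the point given by Lemma \ref{min} for this system and $y=x^\ast$, and put
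\[
a_k:=\big(f(x^k)-f(x^\ast)+k^{-2}\big)^+,\qquad\rho_k:=\|(a_k,V(x^k))\|.
\]
The lemma gives
\[
\rho_k\leqslant k^{-2},\qquad\|x^k-x^\ast\|\leqslant\frac1k,\qquad\|a_k\nabla f(x^k)+F'(x^k)^TV(x^k)\|\leqslant\frac{\rho_k}{k}.
\]
For large $k$ we have $\rho_k>0$: either $V(x^k)\neq 0$, or $x^k\in\mathcal C$ and then $a_k\geqslant k^{-2}$ by local minimality. Along a subsequence, $(a_k,V(x^k))/\rho_k$ tends to a unit vector $(\alpha,u)$ with $\alpha\geqslant 0$. The last displayed inequality gives (i), and Lemma \ref{sign} gives \eqref{M} and, for large $k$, \eqref{E}. If $u\neq 0$, then $V(x^k)\neq 0$ for large $k$, so
\[
f(x^k)-f(x^\ast)+k^{-2}\leqslant a_k<\rho_k\leqslant k^{-2}.
\]
Discarding finitely many terms gives (iv).
\end{proof}

This yields the enhanced M-stationarity of \cite[Theorem 4.3]{KN}. The multiplier $u=0$ has to be allowed, as a minimizer without active constraints shows.

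\begin{Corollary}\label{kkt}
If a local minimizer $x^\ast$ is MPVC-generalized quasinormal, then Theorem \ref{fj} holds with $\alpha=1$.
\end{Corollary}
\begin{proof}
If $\alpha=0$, then $u\neq 0$ has the three properties in Definition \ref{qn}. So $\alpha>0$, and we divide by it.
\end{proof}

\begin{Remark}
The S-stationary variants stated in \cite[Theorems 3.2 and 4.2]{KN} require in addition $\eta^G_i=0$ and $\eta^H_i\geqslant 0$ on $I_{00}$. They do not hold in general. In $\mathbb R^2$, take $f=-x_2$, $g=x_2-x_1$, $G=x_1$ and $H=x_2$. Then $\mathcal C=[0,\infty)\times\{0\}$, and the origin is a minimizer. There, (i) reads $\eta^G=\lambda=\alpha+\eta^H$, so the additional requirement forces $(\alpha,u)=0$.
\end{Remark}

Andreani, Mart\'inez and Schuverdt \cite{AMS} proved that the CPLD condition of Qi and Wei \cite{QW} implies quasinormality. The MPVC version is \cite[Theorem 4.5]{KN}, whose proof uses a lemma expressing one constraint locally as a function of others. We keep the usual Carath\'eodory-type reduction, but replace that lemma by maximizing a product with a cut-off factor.

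\begin{Theorem}\label{cpldqn}
If MPVC-CPLD holds at $x^\ast\in\mathcal C$, then $x^\ast$ is MPVC-generalized quasinormal.
\end{Theorem}
\begin{proof}
Suppose not. Among the vectors $u\neq 0$ with the three properties in Definition \ref{qn}, choose one whose support $J$ is smallest. Put $\phi_j:=u_jF_j$ for $j\in J$. Then $\phi_j(x^\ast)=0$ and $\sum_{j\in J}\nabla\phi_j(x^\ast)=0$, and every neighbourhood of $x^\ast$ contains a point where all the $\phi_j$ are positive.

The family $\{\nabla\phi_j(x^\ast)\}_{j\in J}$ has rank $|J|-1$. Indeed, suppose $\sum_j b_j\nabla\phi_j(x^\ast)=0$ with the $b_j$ not all equal. Conditions \eqref{M} and \eqref{E} persist when entries of $u$ are multiplied by nonnegative numbers. So the entries $(b_j-\min_l b_l)u_j$, $j\in J$, would give a nonzero vector with the same three properties and smaller support. By MPVC-CPLD, the family $\{\nabla\phi_j(x)\}_{j\in J}$ has rank at most $|J|-1$ for all $x$ near $x^\ast$.

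Let $z^k$ maximize
\[
\big(k^{-2}-\|x-x^\ast\|^2\big)\prod_{j\in J}\phi_j^+(x)\qquad\text{over the ball }\|x-x^\ast\|\leqslant 1/k.
\]
The maximum is positive. Hence $z^k$ is an interior point, all $\phi_j(z^k)$ are positive, and $z^k\neq x^\ast$. Differentiating the logarithm gives
\[
\frac{2(z^k-x^\ast)}{k^{-2}-\|z^k-x^\ast\|^2}=\sum_{j\in J}\frac{\nabla\phi_j(z^k)}{\phi_j(z^k)}.
\]
Thus, for large $k$, the vector $d^k:=(z^k-x^\ast)/\|z^k-x^\ast\|$ and the vectors $\nabla\phi_j(z^k)$ together have rank at most $|J|-1$. Along a subsequence, $d^k$ tends to a unit vector $d$. The rank bound passes to the limit, so $d$ lies in the span of the $\nabla\phi_j(x^\ast)$.

On the other hand, $\phi_j(z^k)>0=\phi_j(x^\ast)$ gives $\nabla\phi_j(x^\ast)^Td\geqslant 0$ for each $j\in J$. These numbers add up to zero, so all of them vanish. Hence the unit vector $d$ is orthogonal to itself, a contradiction.
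\end{proof}

\section{Local Error Bound}
We now come to the main result, which is \cite[Theorem 5.2]{KN}. A different choice of norms in the statement affects only the constants.

\begin{Theorem}\label{eb}
\textbf{Local error bound:} Let $x^\ast\in\mathcal C$ be MPVC-generalized quasinormal. Then there are $\delta,c>0$ such that
\begin{equation}\label{bound}
\dist_{\mathcal C}(x)\leqslant c\Big(\|h(x)\|_1+\|g^+(x)\|_1+\sum_{i=1}^q\dist_\Delta\big(G_i(x),H_i(x)\big)\Big)
\end{equation}
whenever $\|x-x^\ast\|\leqslant\delta$, where $\dist_\Delta$ is measured in the $l_1$-norm.
\end{Theorem}
\begin{proof}
The expression in parentheses equals $\|V(x)\|_1$, which is at least $r(x)$. So if the assertion fails, there are points $y^k\to x^\ast$ with $k\,r(y^k)<\dist_{\mathcal C}(y^k)$. Let $x^k$ be the point given by Lemma \ref{min} for $y^k$ and $k$. Then
\[
\|x^k-y^k\|\leqslant k\,r(y^k)<\dist_{\mathcal C}(y^k)\leqslant\|y^k-x^\ast\|,
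\]
so $x^k\notin\mathcal C$ and $x^k\to x^\ast$. The unit vectors $u^k:=V(x^k)/r(x^k)$ satisfy $\|F'(x^k)^Tu^k\|\leqslant 1/k$. Along a subsequence, they tend to a unit vector $u$ with $F'(x^\ast)^Tu=0$. By Lemma \ref{sign}, $u$ satisfies \eqref{M}, and \eqref{E} holds along a tail of this subsequence. This contradicts Definition \ref{qn}.
\end{proof}

Combining Theorem \ref{cpldqn} with Theorem \ref{eb} and Corollary \ref{kkt} gives the following.

\begin{Corollary}
If MPVC-CPLD holds at $x^\ast\in\mathcal C$, then \eqref{bound} holds near $x^\ast$ for some $c>0$. If $x^\ast$ is also a local minimizer, then Theorem \ref{fj} holds with $\alpha=1$.
\end{Corollary}

\begin{Remark}
The proof in \cite[Lemma 3.1 and Theorem 3.2]{BCH} covers any closed set $D$ and also tracks directions. Even with the directions omitted, it invokes Ekeland's principle, the Fermat, sum and chain rules for limiting subdifferentials, and the formula for the limiting subdifferential of a distance function. Lemma \ref{min} replaces all five. This saving does not come from specializing to MPVC: the lemma and its proof apply to any nonempty closed $D$, with $F(x)-V(x)$ any nearest point.

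Moreover, quasinormality in \cite[Theorem 3.2]{BCH} involves auxiliary sequences of points of $D$ and of normals to $D$. To reach Theorem \ref{eb}, it must still be translated into Definition \ref{qn} through the normal cones to $\Delta$. Lemma \ref{sign} gives \eqref{M} and \eqref{E} directly.
\end{Remark}

\section{Concluding Remarks}
We have obtained the local error bound and the enhanced Fritz John conditions for MPVC from one construction: minimize the residual plus a small multiple of a distance, and normalize the violation vector at the minimizer. Starting from points where the bound fails gives the first theorem. Starting from a local minimizer, with the shifted objective as an extra constraint, gives the second. The multiplier conditions specific to vanishing constraints enter only through \eqref{V} and Lemma \ref{sign}, so these are the parts to adapt for other disjunctive constraints.

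\end{document}
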